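# How Much Tempering Can Permuted Data Bear? Critical Temperatures for the Fractional Posterior and Its Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mismatched records in a regression can be modelled by an unknown permutation, and it has been proposed to make Bayesian inference in this model robust by raising the likelihood to a power $\alpha<1$. We ask how small $\alpha$ may be. For Gaussian designs with unknown noise variance, we find an explicit critical value. Above it the posterior recovers the permuted signal. Below it the error is of the same order as if the mismatches were ignored, and the recommended choice $\alpha=1/n$ lies below it. When the permutation is unrestricted, the transition occurs in the window $\alpha=1-\lambda/n$. There we identify the random, non-Gaussian limit of the posterior, and show that at high signal-to-noise ratio the critical $\lambda$ is $(\pi^2/6)\,\mathrm{SNR}/\log\mathrm{SNR}$. Inside the window, the Gibbs sampler converges to a mirror Langevin diffusion in a random potential. For fixed $\alpha<1$, it shrinks the regression coefficient to zero geometrically.

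## I. Introduction

When the responses and covariates of a regression come from different files, some of them are linked wrongly. A standard model for this is
$$\mathbf y=\Pi X\beta+\boldsymbol\epsilon,$$
where $\Pi$ is an unknown permutation matrix that moves at most $k$ of the $n$ rows. Chakraborty and Datta [1] place a uniform prior on such matrices and raise the likelihood to a power $\alpha$, called the temperature. They explore the resulting fractional posterior by Gibbs sampling, and recommend $\alpha\approx1/n$.

In ordinary regression, tempering widens the posterior but leaves its centre in place, provided $n\alpha$ is large. Does this remain true once a permutation is among the parameters? A heuristic suggests that it does not. Integrating out the noise variance gives a permutation with residual norm $s$ a weight of about $s^{-n\alpha}$. The number of ways to move $k$ rows with residual norm at most $s$ grows like $s^k$. Good fits should therefore be preferred only if $n\alpha$ exceeds $k$. We prove that a critical temperature exists, compute it, and describe the posterior and the sampler near it.

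### A. Related works

The sparse model is studied in [2], and thresholds for recovering an unrestricted permutation are given in [3], [4]. Lemma 1 below is a simple form of the cycle-by-cycle moment bounds used in [3], [4]. Our threshold resembles the all-or-nothing transition in sparse regression [5], with $n\alpha$ in the role of the sample size. Fractional posteriors are motivated in [6] and analysed in [7]. The contraction statements in [1] build on [7] and keep both $\alpha$ and $\sigma^2$ fixed, so they do not address our question.

For an unrestricted permutation and one fixed joint law, Bai and Hsing [8] bounded the second moment of the likelihood ratio. Limit theory for such ratios is developed in [9], [10]. The closest work with unknown $\beta$ is that of Gong, Wu and Xu [11], who prove detection and recovery thresholds. They use the Gaussian sequence model behind (9) as a heuristic for designing tests. We prove that the likelihood converges to that of this model as a random function of the parameter, together with all its derivatives.

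Samplers over the permutation also appear in [12], [13]. Kamatani [14] obtained a diffusion limit for a Gibbs sampler in a mixture model. The mirror Langevin diffusion is studied in [15], and a Gibbs chain designed to approximate it for a given target is studied in [16]. We know of no earlier critical temperature, limiting posterior or sampler scaling limit for the models considered here.

### B. Our contributions

Theorem 1 gives the critical temperature $\alpha_c$ under the sparse prior. If $k_0\asymp k$ rows are truly mismatched and $n/k\ll\mathrm{SNR}\le nk$, it reads
$$n\alpha_c=k+\frac{2k_0\log(n/k)}{\log(k\,\mathrm{SNR}/n)}.$$
At $k=n$ this gives $\alpha_c=1$, and a finer analysis is needed. This case matters because the permutation update described in [1] does not involve $k$. Theorems 2 and 3 give the limits of the likelihood and the posterior. Theorem 4 locates the transition inside the window $\alpha=1-\lambda/n$. Theorem 5 gives the scaling limits of the sampler.

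## II. Methodology

### A. Model and prior specification

The dimension $d$ is fixed, and the rows $\mathbf x_i$ of $X$ are i.i.d. $\mathrm N(0,I_d)$. We observe $X$ and $\mathbf y=\Pi_0X\beta_0+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathrm N(0,\sigma_0^2I_n)$ is independent of $X$. We write $\mathrm{SNR}=|\beta_0|^2/\sigma_0^2$.

We identify $\Pi$ with the map $\varphi$ for which the $i$-th row of $\Pi X$ is $\mathbf x_{\varphi(i)}$. Its support is $\{i:\varphi(i)\ne i\}$, and $\mathcal P_{n,k}$ is the set of permutations whose support has at most $k$ elements. The support of $\Pi_0$ is $S_0$, and $k_0=|S_0|$.

With $Q(\Pi,\beta)=|\mathbf y-\Pi X\beta|^2$ and $\alpha=\alpha_n\in(0,1]$, the fractional posterior is
$$\pi_\alpha(\Pi,\beta,\sigma^2)\propto\mathbf 1\{\Pi\in\mathcal P_{n,k}\}\;p(\beta,\sigma^2)\,\sigma^{-n\alpha}e^{-\alpha Q/(2\sigma^2)}.\tag{1}$$
Here $p$ is any fixed bounded probability density that is smooth and positive on $\mathbb R^d\times[0,\infty)$. The normal and truncated normal priors of [1] qualify.

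### B. Posterior computation

One sweep of the Gibbs sampler has two steps.

**Step 1.** Draw $\Pi$ from its conditional law under (1), given $(\beta,\sigma^2)$.

**Step 2.** Draw $(\beta,\sigma^2)$ from its conditional law, given $\Pi$.

In [1] these steps are carried out by checkerboard swaps and Hamiltonian Monte Carlo. We study the chain in which both draws are exact.

### C. Alternative problem formulation

Let $k=n$. Put $G=(X^\top X/n)^{1/2}$, $v_n=|\mathbf y|^2/n$, $U=XG^{-1}/\sqrt n$ and $w=\mathbf y/|\mathbf y|$. Define
$$a=G\beta/\sqrt{v_n},\qquad t=\sigma^2/v_n,\qquad h=\alpha a/t,\qquad r=U^\top\Pi^\top w.$$
Almost surely $r$ lies in the open unit ball $\mathbb B\subset\mathbb R^d$, and $Q=nv_n(1-|r|^2+|a-r|^2)$. The prior density of $(a,t)$ is proportional to $p_n(a,t)=p(\sqrt{v_n}G^{-1}a,v_nt)$.

Let $\nu_n$ be the law of $r$ when $\Pi$ is uniform and the data are fixed. In Step 1, $r$ has law proportional to $e^{nh\cdot r}\nu_n(dr)$. If $m=n\alpha-d-2>0$, then in Step 2 the pair $(a,t)$ has the law of
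$$t=\frac{n\alpha(1-|r|^2)}{\chi^2_m},\qquad a=r+\sqrt{\frac t{n\alpha}}\;g,\qquad g\sim\mathrm N(0,I_d),\tag{2}$$
reweighted by $p_n$.

Let $\nu_n^\circ(dr)\propto(1-|r|^2)^{(n-d-2)/2}dr$, the law of $d$ coordinates of a uniform unit vector in $\mathbb R^n$. Set
$$\Lambda_n(h)=\frac{\int e^{nh\cdot r}\,\nu_n(dr)}{\int e^{nh\cdot r}\,\nu^\circ_n(dr)}.$$
Suppose $\nu_n$ is replaced by $\nu_n^\circ$ and $p_n$ by $1$. Integrating out $(a,t)$ then leaves $r$ with density proportional to $(1-|r|^2)^{n(1-\alpha)/2}$. Let $\Gamma_n$ be the law of (2) when $r$ has this density. The actual posterior is therefore
$$\pi_\alpha(da,dt)\propto p_n(a,t)\,\Lambda_n(\alpha a/t)\,\Gamma_n(da,dt).\tag{3}$$

Finally, let $\psi(b)=-\frac12\log(1-|b|^2)$ and $J=\nabla^2\psi$. The map $\nabla\psi(b)=b/(1-|b|^2)$ is a diffeomorphism from $\mathbb B$ to $\mathbb R^d$. We denote its inverse by $b(h)$.

## III. Theoretical guarantees

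We write "w.h.p." for "with probability tending to one". The letters $c,C$ denote positive constants.

### A. The critical temperature under the sparse prior

We use the loss of [1], normalised as
$$\mathcal E=k^{-1}|\Pi X\beta-\Pi_0X\beta_0|^2.$$
When $|\beta_0|=1$ and $k_0\asymp k$, ignoring the mismatches gives $\mathcal E$ of order one. For $u\ge0$, define
$$D(u)=\min\Big\{k_0\log\tfrac nk+ku,\;\;k_0\log n+\tfrac12(k-k_0)(u+\log k),\;\;k\log n\Big\}.$$

**Theorem 1.** *Let $|\beta_0|=1$ and $\sigma_0^2=\delta^2k/n$. Assume $k/\log n\to\infty$, $c_0k\le k_0\le k\le n$ for a constant $c_0>0$, $\delta\to0$, and $L:=\log(1/\delta)=O(\log n)$. Put*
$$\alpha_c=\frac{D(L)}{nL},$$
*and fix $\eta\in(0,1)$.*

*(a) If $\alpha\ge(1+\eta)\alpha_c$, then $\pi_\alpha(\mathcal E>s)\to0$ in probability for every $s>0$.*

*(b) If $\alpha\le(1-\eta)\alpha_c$, then $\pi_\alpha(\mathcal E\le s)\to0$ in probability for some $s=s(\eta,c_0)>0$.*

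Write $\Delta=k\log(n/k)$. The function $D$ is concave and nondecreasing, and
$$D(u)\ge c_0\big(\Delta+k\min\{u,\log k\}\big).\tag{4}$$
In particular, $k=o(D(L))$ and $\Delta=O(D(L))$. With $s=e^{-u}$,
$$n^ke^{-D(u)}=\begin{cases}(n/k)^{k-k_0}(ks)^k,&s\ge1/k,\\ \max\{1,n^2s/k\}^{(k-k_0)/2},&s\le1/k.\end{cases}\tag{5}$$
W.h.p. the singular values of $X$ lie in $[\sqrt n/2,2\sqrt n]$, the rows indexed by $S_0$ form a matrix of norm at most $2\sqrt k$, and $|\boldsymbol\epsilon|\le2\delta\sqrt k$. We use these bounds without further comment.

**Lemma 1.** *For $A\subset\{1,\dots,n\}$, let $Q_A=\sum_{i\in A}(y_i-\mathbf x_{\varphi(i)}\cdot\beta)^2$. Let $c_A$ be the number of cycles of $\varphi_0^{-1}\varphi$, including fixed points, that are contained in $A$. For all $\beta$ and $s\in(0,1]$,*
$$\mathrm E\,e^{-Q_A/(2s^2)}\le s^{|A|-c_A}\min\{1,s/\sigma_0\}^{c_A}.$$

*Proof.* If $Y$ is normal with standard deviation $\varsigma$ and any mean, then $\mathrm Ee^{-Y^2/(2s^2)}\le\min\{1,s/\varsigma\}$. Remove one index $i$ from each of the $c_A$ cycles by integrating out $\epsilon_i$.

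The remaining set $A'$ contains no cycle. If it is nonempty, some $i\in A'$ therefore has $\varphi_0(i)\notin\varphi(A')$. The vector $\mathbf x_{\varphi_0(i)}$ occurs only in the $i$-th remaining term, and integrating it out gives a factor at most $s$. Remove $i$ and repeat. ∎

**Lemma 2.** *W.h.p., $\mathcal P_{n,k}$ contains*

*(i) at least $n^ke^{-O(k)}$ permutations with $Q(\Pi,\beta_0)\le100k$;*

*(ii) at least $n^ke^{-(1+o(1))D(L)}$ permutations with $Q(\Pi,\beta_0)\le k(2L\delta)^2$.*

*Proof.* Let $z=X\beta_0$. At least half of all $k$-sets $S$ have $\sum_Sz_i^2\le8k$. The $(k-1)!$ full cycles on each such set prove (i).

For (ii) we take $\varphi=\omega\varphi_0$, where $\omega$ is supported in a $k$-set $S\supset S_0$ and $|z_{\omega(i)}-z_i|\le L\delta$ for all $i$. Then $\sqrt Q\le(2+L)\delta\sqrt k$, so it suffices to count such $\omega$.

*Case $\delta\ge1/k$.* There are $\binom{n-k_0}{k-k_0}\ge(n/k)^{k-k_0}$ choices of $S$, and at least half of them have $\sum_Sz_i^2\le12k$. Fix one, put $s=L\delta$, and let $n_j$ be the number of $i\in S$ with $z_i\in[js,(j+1)s)$. Let $\omega$ act as a single cycle on each occupied bin. The numbers $q_j=\frac s4e^{-s|j|}$ sum to at most one. By Gibbs' inequality, the number of such $\omega$ is
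$$\prod_j(n_j-1)!\ge e^{-2k}\prod_jn_j^{n_j}\ge e^{-2k}\prod_j(kq_j)^{n_j}\ge(ks)^ke^{-O(k)},$$
where the products run over occupied bins.

For every $R$, at most $2R/s+2+12k/R^2$ bins are occupied. Since $ks\to\infty$, each $\omega$ fixes at most $f=o(k)$ points of $S$. It therefore arises from at most $\sum_{i\le f}\binom ni\le e^k(n/k)^f$ sets $S$. Now (5) gives (ii).

*Case $\delta<1/k$.* Let $C_1$ be a large constant. If $n^2\delta\le C_1k$, then $\Pi_0$ alone suffices by (5). Otherwise $n/k>\sqrt{C_1}$. Use bins of width $\delta$, and call two indices outside $S_0$ a pair if their $z$-values share a bin. We claim that w.h.p., after any $k/2$ or fewer disjoint pairs are removed, at least $cn^2\delta$ pairs remain.

If $n\delta\ge100$, at least $n/5$ points remain in the at most $3/\delta$ bins meeting $[-1,1]$, and the claim follows by convexity. If $n\delta<100$, each bin inside $[-1,1]$ holds a pair with probability at least $c(n\delta)^2$. These events are negatively correlated, so by Chebyshev's inequality at least $cn^2\delta$ of them occur w.h.p. Removing a pair affects one bin, and the claim follows for large $C_1$.

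Let $\omega$ transpose $j=\lfloor(k-k_0)/2\rfloor$ disjoint pairs. There are at least $(cn^2\delta)^j/j!\ge(cn^2\delta/k)^j$ choices. Rounding $j$ costs a factor at most $n=e^{o(k)}$, so (5) again gives (ii). ∎

*Proof of Theorem 1.* Put $M=n\alpha$ and $\vartheta=n\sigma^2/k$. The posterior is proportional to the measure $\mathcal W$ with density $p\,\vartheta^{-M/2}e^{-MQ/(2k\vartheta)}$. Maximising over $\vartheta$ shows that this density is at most $p\,(Q/k)^{-M/2}$. Conversely, if $Q(\Pi,\beta_0)\le ks^2$ with $\delta\le s\le10$, then
$$\mathcal W(\{\Pi\})\ge s^{-M}e^{-O(M+\log n)}.\tag{6}$$
To see this, integrate over $|\beta-\beta_0|\le\frac s2\sqrt{k/n}$ and $\vartheta\in[s^2,2s^2]$. This set has prior mass $n^{-O(1)}$, and $Q\le4ks^2$ on it.

*Part (a).* By (6) and Lemma 2(ii), the total mass of $\mathcal W$ is at least
$$n^k\exp\{(1-o(1))ML-(1+o(1))D(L)\}.$$
For fixed $s$, we have $\mathcal W(Q>ks^2)\le n^ks^{-M}=n^ke^{o(ML)}$. Since $ML\ge(1+\eta)D(L)$, the ratio tends to zero. Finally, $\sqrt{\mathcal E}\le\sqrt{Q/k}+2\delta$.

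*Part (b).* Now $M\le(1-\eta)(k+\Delta/L)$, so $M\le n-1$ for large $n$. By (6) and Lemma 2(i), the total mass is at least
$$n^ke^{-O(k)-o(\Delta)}.\tag{7}$$
Put $\eta'=c_0\eta/4$. Call $\Pi\in\mathcal P_{n,k}$ admissible if it fixes at most $\eta'k$ points of $S_0$.

We first show that, for a small constant $s_0$, w.h.p. $Q(\Pi,\beta)\le ks_0^2$ forces $\Pi$ to be admissible. The inequality implies $|\beta|\le8$. Let $\beta'$ be the nearest point of a fixed $s_0$-net of this ball, and let $A$ be the set of points of $S_0$ fixed by $\Pi$. Then $Q_A(I_n,\beta')\le9ks_0^2$. For the identity permutation and $A\subset S_0$ we have $c_A\le|A|/2$. If $|A|>\eta'k$, Lemma 1 bounds the probability of this event by $e^{k/2}(3s_0)^{\eta'k/2}$. A union bound over the net and the at most $2^k$ sets $A$ proves the assertion.

Next we bound
$$V(u)=\sum_{\Pi\text{ admissible}}\sup_\beta\mathrm P\big(Q(\Pi,\beta)\le ke^{-2u}\big).$$
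Let $\ell(\Pi)$ be $n$ minus the number of cycles of $\varphi_0^{-1}\varphi$, and let $s=e^{-u}$. Lemma 1 gives $V(u)\le e^{k/2}\sum s^{\ell(\Pi)}$.

Group the terms by their support $S$. Admissibility gives $i:=|S\setminus S_0|\le k-k_0+\eta'k$, and at most $(2e)^k(n/k)^i$ supports have a given $i$. The cycles of $\varphi_0^{-1}\varphi$ that meet $S$ correspond to the cycles of its first-return map to $S$. This map is $\varphi$ followed by a fixed permutation of $S$. At most $n-|S|$ cycles miss $S$, so the terms with support $S$ sum to at most
$$\sum_{\omega\in\mathrm{Sym}(S)}s^{|S|-\mathrm{cyc}(\omega)}=\prod_{j<|S|}(1+js)\le(1+ks)^k.$$
For $s\ge1/k$ this is at most $(2ks)^k$. For $s<1/k$, note that $\ell(\Pi)\ge i/2$, because $\varphi_0^{-1}\varphi$ moves every point of $S\setminus S_0$. Hence $s^{\ell}\le k^{-\ell}(ks)^{i/2}$, and the sum is at most $2^k(ks)^{i/2}$. In both cases (5) gives
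$$V(u)\le e^{k/2}\sum s^{\ell(\Pi)}\le\bar V(u):=n^ke^{-D(u)+\eta'\Delta+Ck}.$$
For $j\ge0$ we have $ke^{-2(L+j)}=n(\sigma_0e^{-j})^2$. Lemma 1 with $s=\sigma_0e^{-j}$, together with $\sigma_0\le\delta$, yields
$$V(L+j)\le\bar V(L)\min\{1,e^{n/2-jn}\}.\tag{8}$$

Fix an integer $u_0\ge\log(1/s_0)$. By Fubini's theorem,
$$\mathrm E\,\mathcal W\big(\Pi\text{ admissible},\,Q\le ke^{-2u_0}\big)\le\sum_{u\ge u_0}e^{M(u+1)}V(u).$$
For $u\le L$, concavity gives $Mu\le(1-\eta)D(u)$. By (8) and $M\le n-1$, the terms with $u>L$ sum to at most $3e^{M(L+3/2)}\bar V(L)$. The whole sum is therefore at most
$$n^k\exp\{-\eta D(u_0)+\eta'\Delta+O(k)+o(\Delta)\},$$
with constants independent of $u_0$. By (4), its ratio to (7) is at most $e^{-k}$ once $u_0$ is large. Markov's inequality and $\sqrt{\mathcal E}\ge\sqrt{Q/k}-2\delta$ complete the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, $\alpha=1/n$ always falls under (b). If also $k/n\to\gamma>0$ and $\mathrm{SNR}\le nk$, then $\alpha_c\to\gamma$.*

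*Proof.* We have $n\alpha_c\ge k_0\min\{1,(\log n)/L\}\to\infty$. The condition $\mathrm{SNR}\le nk$ means $L\le\log k$, and then $n\alpha_c=k+k_0\log(n/k)/L$. ∎

### B. The limiting likelihood for $k=n$

From now on $k=n$, the permutation $\Pi_0$ is arbitrary, and $\beta_0$ and $\sigma_0>0$ are fixed. Put $v=|\beta_0|^2+\sigma_0^2$ and $b_0=\beta_0/\sqrt v$. The index $\ell$ now runs over $1,3,4,5,\dots$; the value $2$ drops out because we standardised by $G$ and $v_n$.

Let $H_\ell$ be independent centred Gaussian homogeneous polynomials on $\mathbb R^d$ with $\mathrm EH_\ell(b)H_\ell(b')=(b\cdot b')^\ell$. Under $\mathrm P^\circ$, let the $\xi_\ell$ be i.i.d. standard normal and independent of these polynomials. Under $\mathrm P_{b_0}$, let
$$\xi_\ell=H_\ell(b_0)+\sqrt{1-|b_0|^{2\ell}}\,Z_\ell,\tag{9}$$
with independent standard normal $Z_\ell$. For $b\in\mathbb B$, define
$$\Lambda(b)=\prod_{\ell}\Phi_\ell(b),\qquad\Phi_\ell(b)=\frac1{\sqrt{1-|b|^{2\ell}}}\exp\Big\{\frac{\xi_\ell^2}2-\frac{(\xi_\ell-H_\ell(b))^2}{2(1-|b|^{2\ell})}\Big\}.$$

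We use two standard facts about a homogeneous polynomial $F$ of degree $j$ on $\mathbb R^d$:
$$\|F\|_\infty^2\le(j+1)^d\|F\|_2^2,\qquad\|\nabla F\|_\infty\le j\|F\|_\infty.\tag{10}$$
The norms refer to the uniform law on the unit sphere. The first fact holds because these polynomials form an orthogonally invariant space of dimension at most $(j+1)^d$. The second is Kellogg's inequality [17].

For $|b|\le\rho<1$,
$$|\log\Phi_\ell(b)|\le C_\rho|b|^\ell\big(1+\xi_\ell^2+\|H_\ell\|_\infty^2\big).\tag{11}$$
By (10), the product converges locally uniformly to a positive function, almost surely. Let $e_i$ be the orthonormal Hermite polynomials. For a finitely supported sequence $\mathbf i=(i_\ell)$ of nonnegative integers, put $|\mathbf i|=\sum\ell\,i_\ell$. Applying Mehler's formula to each factor gives, in $L^2(\mathrm P^\circ)$,
$$\Lambda(b)=\sum_{\mathbf i}|b|^{|\mathbf i|}\prod_\ell e_{i_\ell}\big(H_\ell(b/|b|)\big)\,e_{i_\ell}(\xi_\ell).\tag{12}$$
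It follows that $d\mathrm P_{b_0}=\Lambda(b_0)\,d\mathrm P^\circ$, and that
$$\mathrm E^\circ\Lambda(b)=1,\qquad\mathrm E_{b_0}\Lambda(b)=\prod_\ell\big(1-(b\cdot b_0)^\ell\big)^{-1}.\tag{13}$$

Let $\mathrm P_n^\circ$ be the law under which $U$ and $w$ are independent and Haar distributed. Note that $\mathrm E_n^\circ\nu_n=\nu_n^\circ$.

**Theorem 2.** *The random function $\Lambda_n\circ\nabla\psi$ converges in distribution to $\Lambda$, taken under $\mathrm P_{b_0}$, in the topology of locally uniform convergence of all derivatives on $\mathbb B$. Moreover, for nonnegative functionals $Y_n$ of $\nu_n$ and $\eta>0$,*
$$\mathrm P(Y_n>\eta)\le C\big(\mathrm E_n^\circ Y_n/\eta\big)^{1/2}+o(1).\tag{14}$$

*Proof.* We work under $\mathrm P_n^\circ$ and change measure at the end.

*Expansion.* Let $I_\mu$ be the modified Bessel function, and let $\zeta_{i,1}<\zeta_{i,2}<\cdots$ be the positive zeros of the ordinary Bessel function of order $n/2+i-1$. These zeros increase with $i$ and exceed $n/2-1$. Moreover [18, Ch. XV],
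$$q_{n,i}(s):=\frac{I_{n/2+i}(n\sqrt s)}{\sqrt s\,I_{n/2+i-1}(n\sqrt s)}=\sum_{l\ge1}\frac{2n}{n^2s+\zeta_{i,l}^2}.\tag{15}$$
Gegenbauer's expansion [18, Ch. XI] concerns unit vectors $u,w\in\mathbb R^n$. It states that $e^{\kappa u\cdot w}$, divided by its mean over $w$, is the sum over $j$ of $I_{n/2+j-1}(\kappa)/I_{n/2-1}(\kappa)$ times the reproducing kernel of the spherical harmonics of degree $j$.

Averaging over permutations replaces that kernel by the kernel $K_j$ of the permutation-invariant harmonics. Extend $K_j(\cdot,w)$ homogeneously, and put $F_{n,j}(h)=K_j(Uh,w)$. Then
$$\Lambda_n(h)=\sum_{j\ge0}F_{n,j}(h)\prod_{i<j}q_{n,i}(|h|^2).\tag{16}$$

*The coefficients.* By (15), $q_{n,i}$ decreases in $i$. For $n\ge6$, its $l$-th derivative is at most $l!\,9^lq_{n,i}$ in absolute value. The Bessel recurrence reads
$$1/q_{n,i}=1+2i/n+s\,q_{n,i+1},$$
so $q_{n,i}\le1$. Let $q_+=\sup_i\limsup_nq_{n,i}(s)$ and $q_-=\inf_i\liminf_nq_{n,i}(s)$. The recurrence gives
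$$q_++sq_+q_-\le1\le q_-+sq_+q_-.$$
Hence each $q_{n,i}$ converges to the positive root $q$ of $q+sq^2=1$. By the derivative bounds, all derivatives converge locally uniformly. Substitution shows that $q(|h|^2)h=b(h)$.

*The tail.* For a unit vector $\theta$, $\mathrm E_n^\circ F_{n,j}(\theta)^2$ is the dimension of the invariant harmonics of degree $j$. This is at most the number of partitions of $j$, which is $e^{O(\sqrt j)}$. On a bounded set of $h$ we have $|h|q_{n,0}(|h|^2)\le\rho<1$ for large $n$. By (10) and the derivative bounds, the $C^l$ norm of the $j$-th term of (16) on this set has $L^2(\mathrm P_n^\circ)$ norm at most
$$C(j+1)^{l+d}\rho^je^{O(\sqrt j)}.$$
This is summable, uniformly in $n$. It remains to find the joint limit of finitely many $F_{n,j}$.

*The terms.* For a unit vector $u\in\mathbb R^n$, let $T_\ell(u)=n^{-1/2}\sum_ie_\ell(\sqrt n\,u_i)$. Write $\sqrt n\,w=\gamma g$, with $g$ standard normal in $\mathbb R^n$ and $\gamma=\sqrt n/|g|$. Then $\gamma^2-1=O(n^{-1/2})$ in every $L^p$. The Hermite multiplication formula has the form
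$$e_\ell(\gamma z)=\sum_{i\le\ell/2}c_{\ell,i}\,\gamma^{\ell-2i}(\gamma^2-1)^ie_{\ell-2i}(z),\qquad c_{\ell,0}=1.$$
The terms with $0<i<\ell/2$ contribute $o(1)$ to $T_\ell(w)$. The term with $i=\ell/2$ contributes $O(n^{1/2-\ell/4})=o(1)$, because $\ell\ne2$. Thus $T_\ell(w)-n^{-1/2}\sum_ie_\ell(g_i)\to0$ in every $L^p$, and $(T_\ell(w))_\ell$ converges to $(\xi_\ell)_\ell$ with all moments.

Similarly, $\sqrt n\,U\theta=\gamma X\theta'$, where $\gamma=|G^{-1}\theta|$ and $\theta'$ is a unit vector. Uniformly in $\theta$, we have $\gamma^2-1=O_P(n^{-1/2})$ and $\theta'-\theta=o_P(1)$. The functions $\theta\mapsto n^{-1/2}\sum_ie_\ell(\mathbf x_i\cdot\theta)$ lie in a fixed finite-dimensional space. They have covariance $(\theta_1\cdot\theta_2)^\ell$ and are uncorrelated for different $\ell$. By the central limit theorem, $(T_\ell(U\theta))_\ell$ converges in distribution to $(H_\ell(\theta))_\ell$, uniformly on the sphere.

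Symmetric polynomials are generated by the power sums, and the second power sum is constant on the sphere. Hence the products $\prod_\ell e_{i_\ell}(T_\ell)$ with $|\mathbf i|\le j$ span the invariant polynomials of degree at most $j$ on the sphere. Their Gram matrix tends to the identity, by the convergence of moments. The reproducing kernel of their span is $K_0+\dots+K_j$. Subtracting the same kernel for $j-1$ gives, jointly in $j$,
$$F_{n,j}(\theta)\Rightarrow\sum_{|\mathbf i|=j}\prod_\ell e_{i_\ell}(H_\ell(\theta))\,e_{i_\ell}(\xi_\ell).$$
Comparison with (12) proves that $\Lambda_n\circ\nabla\psi$ under $\mathrm P_n^\circ$ converges to $\Lambda$ under $\mathrm P^\circ$.

*Change of measure.* Permuting $\mathbf y$ uniformly at random does not change $\nu_n$. After doing so, condition on $(G,v_n)$. The Gaussian density shows that $(U,w)$ then has density $\Lambda_n(h_n^*)$ with respect to $\mathrm P_n^\circ$, where
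$$h_n^*=\sqrt{v_n}\,G\beta_0/\sigma_0^2\to\nabla\psi(b_0)$$
in probability. For bounded $h_n^*$, these densities are bounded in $L^2$ by the tail estimate. The limit law is therefore $\Lambda(b_0)\,d\mathrm P^\circ=d\mathrm P_{b_0}$. The Cauchy–Schwarz and Markov inequalities give (14). ∎

### C. The posterior for $k=n$

Put $\bar p(b)=p(\sqrt v\,b,v(1-|b|^2))$. For $\lambda\ge0$, define a random probability density on $\mathbb B$ by
$$\mu_\lambda(b)\propto(1-|b|^2)^{\lambda/2}\,\bar p(b)\,\Lambda(b).$$
It is well defined because $\int\Lambda<\infty$ almost surely, by the first identity in (13).

**Theorem 3.** *(a) If $n(1-\alpha)\to\lambda<\infty$, the posterior law of $(\beta/\sqrt v,\sigma^2/v)$ converges in distribution, as a random probability measure, to the law of $(b,1-|b|^2)$ with $b\sim\mu_\lambda$.*

*(b) If $n(1-\alpha)\to\infty$ and $n\alpha\to\infty$, the posterior of $\sigma^2$ concentrates at $v$. The posterior law of $\sqrt{n\alpha(1-\alpha)/v}\;\beta$ converges weakly to $\mathrm N(0,I_d)$, in probability.*

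*(c) If $n\alpha\to M<\infty$, the posterior of $(\beta,\sigma^2)$ converges in total variation, in probability, to the density proportional to $p(\beta,\sigma^2)\,\sigma^{-M}e^{-M(v+|\beta|^2)/(2\sigma^2)}$.*

Thus at any fixed $\alpha<1$ the posterior contracts to $\beta=0$ at the parametric rate. This happens however large the fixed SNR is, and even when $\Pi_0=I_n$.

*Proof.* In cases (a) and (b), (2) shows that $\Gamma_n$ converges weakly on $\mathbb R^d\times(0,\infty)$. The limit is the law of $(b,1-|b|^2)$, where $b$ has density proportional to $(1-|b|^2)^{\lambda/2}$ in (a), and $b=0$ in (b).

By Theorem 2, the weight $p_n(a,t)\Lambda_n(\alpha a/t)$ in (3) converges in distribution, uniformly on compact sets. For a compact set $K$,
$$\mathrm E_n^\circ\int_{K^c}\Lambda_n(\alpha a/t)\,d\Gamma_n=\Gamma_n(K^c).$$
By (14) and the boundedness of $p$, the contribution of $K^c$ is small in probability when $K$ is large. This proves (a).

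In case (b), $\Lambda_n(0)=1$, so the same argument shows that the posterior is within $o_P(1)$ of $\Gamma_n$ in total variation. Under $\Gamma_n$,
$$\sqrt{n\alpha(1-\alpha)}\,a=\sqrt\alpha\cdot\sqrt{n(1-\alpha)}\,r+\sqrt{1-\alpha}\cdot\sqrt t\,g.$$
The vectors $\sqrt{n(1-\alpha)}\,r$ and $\sqrt t\,g$ converge to independent standard normal vectors, which proves (b).

In case (c), the unnormalised posterior density is
$$p(\beta,\sigma^2)\int t^{-n\alpha/2}e^{-n\alpha(1-|r|^2+|a-r|^2)/(2t)}\,\nu_n(dr).$$
The integrand is at most $(1-|r|^2)^{-n\alpha/2}$. For every $\eta>0$, the integral of this bound over $|r|>\eta$ tends to zero for $\nu_n^\circ$. By (14), it tends to zero in probability for $\nu_n$. Dominated convergence proves (c). ∎

We next locate the transition inside the window. Let $\tau=1-|b_0|^2=1/(1+\mathrm{SNR})$.

**Theorem 4.** *Fix $v$, let $\tau\to0$, and suppose $\lambda\tau\log(1/\tau)\to\kappa\in(0,\infty)$. For every $\eta>0$, the following hold in $\mathrm P_{b_0}$-probability.*

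*(a) If $\kappa>\pi^2/6$, then $\mu_\lambda(|b|\le\eta)\to1$.*

*(b) If $\kappa<\pi^2/6$, then $\mu_\lambda(|b-b_0|\le\eta)\to1$.*

*Proof.* We may take $\eta$ small. Write $u=1-|b|^2$. Let $\Gamma$ be the probability measure on $\mathbb B$ with density $c_\lambda u^{\lambda/2}$, where $c\le c_\lambda\le C\lambda^{d/2}$. Since $\bar p$ is bounded above and below, it suffices to study $\mathcal I(A)=\int_A\Lambda\,d\Gamma$.

By (9),
$$\log\Lambda(b_0)=-\tfrac12\sum_\ell\log\big(1-(1-\tau)^\ell\big)+\tfrac12\sum_\ell(\xi_\ell^2-Z_\ell^2).$$
Since $-\int_0^\infty\log(1-e^{-x})\,dx=\pi^2/6$, the first term is $(\pi^2/12+o(1))/\tau$. The second has mean zero and variance at most $1/\tau$. Hence
$$\log\Lambda(b_0)=\big(\pi^2/12+o_P(1)\big)/\tau.\tag{17}$$
From (13) we also have
$$\mathrm E_{b_0}\frac{\Lambda(b)}{\Lambda(b_0)}=1,\qquad\mathrm E_{b_0}\Lambda(b)\le\exp\frac2{1-|b\cdot b_0|}\le e^{4/u}.\tag{18}$$

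Split $\mathbb B$ into the inner ball $A_1=\{|b|\le\eta\}$, the outer shell $A_3=\{u<32\tau/\kappa\}$, and the remainder $A_2$.

- We have $\Gamma(A_1)\to1$. Jensen's inequality and (11) give $\mathcal I(A_1)\ge e^{-O_P(1)}$.
- On $A_2$, concavity of $u\log(1/u)$ gives $\lambda u\log(1/u)\ge16$ for small $\tau$. By (18), $\mathrm E_{b_0}\mathcal I(A_2)\le C\lambda^{d/2}(1-\eta^2)^{\lambda/4}\to0$.
- We have $\Gamma(A_3)\le e^{-(\kappa/2+o(1))/\tau}$. By (17) and (18), $\tau\log\mathcal I(A_3)\le\pi^2/12-\kappa/2+o_P(1)$.

These three estimates prove (a).

For (b), let $A_0$ be the ball of radius $\tau^5$ around $b_0$. The function
$$\mathrm E_{b_0}\log\Lambda(b)=\sum_\ell\Big[-\tfrac12\log(1-|b|^{2\ell})+\frac{(b\cdot b_0)^\ell-|b|^{2\ell}}{1-|b|^{2\ell}}\Big]$$
has gradient $O(\tau^{-4})$ on $A_0$. Put $Y=\log\{\mathcal I(A_0)/(\Gamma(A_0)\Lambda(b_0))\}$. Then $\mathrm Ee^Y=1$, and $\mathrm EY\ge-O(\tau)$ by Jensen's inequality. Thus $Y=O_P(1)$, and
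$$\tau\log\mathcal I(A_0)=\pi^2/12-\kappa/2+o_P(1).\tag{19}$$
In particular, $\mathcal I(A_0)\to\infty$. Points farther than $\eta$ from both $b_0$ and $-b_0$ have $|b\cdot b_0|\le1-\eta^2/2$, so by (18) they contribute $O_P(1)$.

It remains to treat the points of $A_3$ with $|b+b_0|\le\eta$. For these,
$$|\xi_1-H_1(b)|\ge2|H_1(b_0)|-\eta\|H_1\|_\infty-\sqrt\tau\,|Z_1|.$$
The right side exceeds $\eta$, outside an event whose probability tends to zero as $\tau\to0$ and then $\eta\to0$. Off that event, $\Phi_1(b)/\Phi_1(b_0)\le e^{Z_1^2/2-c/\tau}$ on this set, with $c=c(\eta,\kappa)$. The ratio $\prod_{\ell\ge3}\Phi_\ell(b)/\Phi_\ell(b_0)$ still has mean one. The bound for $A_3$ therefore improves by a factor $e^{-c/\tau}$ on this set, which makes it negligible against (19). Letting $\eta\to0$ completes the proof. ∎

### D. Scaling limits of the Gibbs sampler

Run the sampler of Section II-B with $k=n$ from a fixed starting value. Let $(\beta_{(j)},\sigma^2_{(j)})$ be its state after $j$ sweeps, and put $\theta_j=\sqrt v\,\beta_{(j)}/\sigma^2_{(j)}$.

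**Theorem 5.** *(a) For fixed $\alpha\in(0,1]$ and $j\ge1$, we have $\theta_j\to\alpha^j\theta_0$ and $|\beta_{(j)}|^2+\sigma_{(j)}^2\to v$ in probability.*

*(b) Suppose $n(1-\alpha)\to\lambda<\infty$. The conditional law of $(\theta_{\lfloor ns\rfloor})_{s\ge0}$ given the data converges in distribution to the conditional law, given $\Lambda$, of $(\nabla\psi(b_s))_{s\ge0}$. This process starts at $\theta_0$ and solves*
$$d\,\nabla\psi(b_s)=\nabla\log\mu_\lambda(b_s)\,ds+\sqrt2\,J(b_s)^{1/2}\,dW_s,\tag{20}$$
*where $W$ is a standard Brownian motion independent of $\Lambda$.*

Equation (20) is the mirror Langevin diffusion with target $\mu_\lambda$ and mirror map $\psi$.

*Proof.* By Theorem 2 and Skorokhod's representation, we may assume that $(\Lambda_n,G,v_n)$ converges almost surely. We condition on this sequence. The values $h_j=\alpha\sqrt{v_n/v}\,G\theta_j$ form a Markov chain, and we examine one sweep $h\to r\to h'$. All estimates are uniform for $h$ in a compact set $K$. Write $b=b(h)$.

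*Step 1.* Let $r^\circ$ have law proportional to $e^{nh\cdot r}\nu_n^\circ(dr)$. Its mean is $q_{n,0}(|h|^2)h$, and its cumulant of order $i$ is $n^{1-i}$ times the derivative of order $i-1$ of this mean. The corresponding cumulant of $r$ differs from it by $n^{-i}\nabla^i\log\Lambda_n(h)$. Hence $r$ and $r^\circ$ both have mean $b+o(1)$, covariance $(J(b)^{-1}+o(1))/n$, and fourth central moments $O(n^{-2})$. Their means differ by $n^{-1}\nabla\log\Lambda_n(h)$.

This already gives (a). Indeed, (2) concentrates at $(r,1-|r|^2)$, and reweighting by the bounded positive function $p_n$ preserves this. Thus $|a|^2+t\to1$ and $h'=\alpha\nabla\psi(b)+o_P(1)=\alpha h+o_P(1)$.

Now let $n(1-\alpha)\to\lambda$. Take a smooth compactly supported $\chi:\mathbb B\to[0,1]$ equal to one near $b(K)$, and put $f=\chi\nabla\psi$. The event $\chi\ne1$ has probability $O(n^{-2})$ for both $r$ and $r^\circ$. The density of $r^\circ$ is proportional to $e^{nh\cdot r-(n-d-2)\psi(r)}$, so integration by parts gives
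$$\mathrm Ef(r^\circ)=\frac{nh}{n-d-2}+O(n^{-2}).$$
Expand $f$ to second order around $\mathrm Er^\circ$. The remainders have expectation $O(n^{-3/2})$, and $J(b)\nabla\log\Lambda_n(h)\to\nabla\log\Lambda(b)$. Therefore
$$\mathrm Ef(r)=\frac{nh}{n-d-2}+\frac{\nabla\log\Lambda(b)+o(1)}n,\qquad\operatorname{Cov}f(r)=\frac{J(b)+o(1)}n,\tag{21}$$
and $\mathrm E|f(r)-h|^4=O(n^{-2})$.

*Step 2.* Fix $r$ in the support of $\chi$. Under (2), direct calculation for $h'=\alpha a/t$ gives
$$\mathrm Eh'=\frac mn\nabla\psi(r),\quad\operatorname{Cov}h'=\frac m{n^2}J(r),\quad\operatorname{Cov}(h',a)=\frac{I_d}n,\quad\operatorname{Cov}(h',t)=-\frac{2\alpha r}{m-2}.$$
The fourth moments of $h'-\nabla\psi(r)$, $a-r$ and $t-(1-|r|^2)$ are $O(n^{-2})$.

Reweighting by $p_n$ shifts the mean of $h'$ by $\operatorname{Cov}(h',p_n)/\mathrm Ep_n$. Since $p_n$ is bounded and smooth, its first-order Taylor expansion at $(r,1-|r|^2)$ has a globally quadratic remainder. The shift is therefore
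$$n^{-1}(\nabla_a-2r\,\partial_t)\log p_n(r,1-|r|^2)+o(1/n)=n^{-1}\nabla\log\bar p(r)+o(1/n).$$
The second moment of $h'-\nabla\psi(r)$ remains $(J(r)+o(1))/n$, and its fourth moment remains $O(n^{-2})$.

*The limit.* Combine Step 2 with (21), using $m=n-d-2-\lambda+o(1)$. We obtain
$$n\,\mathrm E[\chi(r)(h'-h)]\to-\lambda h+\nabla\log(\Lambda\bar p)(b)=\nabla\log\mu_\lambda(b),$$
$$n\,\mathrm E[\chi(r)(h'-h)(h'-h)^\top]\to2J(b).$$
In addition, $\mathrm E[\chi(r)|h'-h|^4]$ and $\mathrm E[1-\chi(r)]$ are $O(n^{-2})$. So the same limits hold with $\chi(r)$ replaced by $\mathbf 1\{|h'-h|\le1\}$, and $n\mathrm P(|h'-h|>\eta)\to0$ for every $\eta>0$. By [19, Cor. 7.4.2], these three locally uniform limits imply weak convergence to the diffusion with this drift and covariance, provided its martingale problem is well posed.

The coefficients of (20) are smooth, so only explosion must be excluded. In the coordinate $b$, the generator is $F\mapsto\mu_\lambda^{-1}\operatorname{div}(\mu_\lambda J^{-1}\nabla F)$. This is the weighted Laplacian of $\mathbb B$ with metric $J$ and measure $\mu_\lambda$. The metric is complete, because $J\succeq2\nabla\psi\nabla\psi^\top$ and $\psi\to\infty$ at the boundary. A complete weighted manifold of finite measure is stochastically complete [20, Thm. 11.8], so there is no explosion. ∎

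**Corollary 2.** *Suppose $n(1-\alpha)\to\lambda<\infty$. Let $\mathsf d_n(j)$ be the bounded-Lipschitz distance between the law of $\theta_j$ given the data and the posterior law of $\sqrt v\beta/\sigma^2$. If $j=o(n)$, then $\mathsf d_n(j)$ converges in distribution to an almost surely positive limit. For every $\eta>0$,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathrm P\big(\mathsf d_n(\lfloor nT\rfloor)>\eta\big)=0.$$

*Proof.* The limits in Theorems 3(a) and 5(b) hold jointly, since both follow from the convergence of $\Lambda_n$. After $o(n)$ sweeps the limiting law is a point mass, whereas $\mu_\lambda$ has a density. The diffusion (20) is elliptic and has invariant probability $\mu_\lambda$, so its law at time $T$ converges to $\mu_\lambda$. ∎

## IV. Numerical illustration

The experiments in [1] permute six rows and have $|\beta_0|^2/\sigma_0^2=2000$. Evaluating the formula of Theorem 1 at $k=k_0=6$ gives the following values, to be compared with the recommended $n\alpha=1$.

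| $n$ | 100 | 150 | 200 | 250 |
|---|---|---|---|---|
| $n\alpha_c$ | 11.5 | 13.7 | 15.5 | 17.1 |

These are values of an asymptotic formula, not simulation results, and they are only indicative at such small $k$ and at $d=20$. Further, the implementation described in [1] starts each inner chain at the optimal assignment, which does not depend on $\alpha$, and then makes finitely many swaps. Our theorems concern the posterior and exact conditional draws, and make no claim about an inner chain that has not mixed. They also assume a Gaussian design of fixed dimension, and Theorem 4 lets $n\to\infty$ before $\mathrm{SNR}\to\infty$.

## References

[1] A. Chakraborty and S. Datta, "Learning with sparsely permuted data: A robust Bayesian approach," arXiv:2409.10678, 2024.

[2] M. Slawski and E. Ben-David, "Linear regression with sparsely permuted data," *Electron. J. Stat.*, vol. 13, 2019.

[3] A. Pananjady, M. J. Wainwright, and T. A. Courtade, "Linear regression with shuffled data: Statistical and computational limits of permutation recovery," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

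[4] L. Lufkin, Y. Wu, and J. Xu, "Sharp information-theoretic thresholds for shuffled linear regression," arXiv:2402.09693, 2024.

[5] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[6] J. W. Miller and D. B. Dunson, "Robust Bayesian inference via coarsening," *J. Amer. Statist. Assoc.*, vol. 114, 2019.

[7] A. Bhattacharya, D. Pati, and Y. Yang, "Bayesian fractional posteriors," *Ann. Statist.*, vol. 47, 2019.

[8] Z. Bai and T. Hsing, "The broken sample problem," *Probab. Theory Related Fields*, vol. 131, 2005.

[9] Z. Harchaoui, L. Liu, and S. Pal, "Asymptotics of discrete Schrödinger bridges via chaos decomposition," *Bernoulli*, vol. 30, 2024.

[10] S. Jiao, Y. Wu, and J. Xu, "The broken sample problem revisited: Proof of a conjecture by Bai-Hsing and high-dimensional extensions," arXiv:2503.14619, 2025.

[11] S. Gong, Y. Wu, and J. Xu, "The broken-sample problem revisited II: Detecting hidden linear dependencies," arXiv:2611.29186, 2026.

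[12] A. Abid and J. Zou, "Stochastic EM for shuffled linear regression," arXiv:1804.00681, 2018.

[13] Z. Wang, E. Ben-David, and M. Slawski, "Regularization for shuffled data problems via exponential family priors on the permutation group," arXiv:2111.01767, 2021.

[14] K. Kamatani, "Weak consistency of Markov chain Monte Carlo methods," arXiv:1103.5679, 2011.

[15] K. S. Zhang, G. Peyré, J. Fadili, and M. Pereyra, "Wasserstein control of mirror Langevin Monte Carlo," in *Proc. COLT*, 2020.

[16] B. Capdeville, Y.-H. Kim, and S. Pal, "Mirror Langevin diffusions: Convergence rates and Markov chain approximations," arXiv:2607.22892, 2026.

[17] O. D. Kellogg, "On bounded polynomials in several variables," *Math. Z.*, vol. 27, 1928.

[18] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press, 1944.

[19] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.

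[20] A. Grigor'yan, *Heat Kernel and Analysis on Manifolds*. American Mathematical Society, 2009.
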